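# How much a dense movie reveals without tracking, and a function fit that extracts it

Claude

*Autonomous unpublished manuscript*

## Abstract

When particles are too dense to be linked into trajectories, a movie provides only time-dependent ensemble averages. We determine the Fisher information in such data. The setting is a Poisson gas of independent particles, of density $\lambda$, in a periodic box of volume $L^d$, recorded in a fixed number of frames. The motion may be non-Markovian and non-Gaussian; we assume mirror symmetry and a Gaussian domination condition. Let $q\ge2$ be the least number of frames whose joint displacement law depends, to first order, on the parameter. We prove that in a large box the information is of order $L^d\lambda/(1+\lambda)^{q-1}$ at every density. It is asymptotic to $L^d\lambda^{2-q}\mathcal I_q$, with an explicit constant, as $\lambda$ and $L$ grow at any relative rate. In this limit, if the model is smooth and the information diverges, a weighted least squares fit to the $q$-point density correlation function comes arbitrarily close to the Cramér–Rao bound. Exact summation over all linkings then has no asymptotic advantage over function fitting. For the Hurst exponent of fractional Brownian motion, the information per volume saturates. For $q\ge3$ it tends to zero. In particular, when a diffusion constant switches irreversibly, adding particles eventually hides whether the movie runs forward or backward.

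## Introduction

Parameters of stochastic motion are estimated in two ways, which Fogelmark, Lomholt, Irbäck and Ambjörnsson [1] call *function fitting* and *model matching*. The first fits a formula to averaged data. The second uses the full stochastic model and is generally more precise. For tracked Brownian particles, the best attainable precision is well understood [2–4]. Ref. [1] supplies error bars for function fitting, and raises the questions of how well a parameter can be estimated and whether an optimal cost function exists.

The particle tracking test in [1] shows where these questions become pressing. As the density increases, the number of usable trajectories per data set falls from 310 to 16 and then to 5, because particles can no longer be linked between frames. One remedy is to sum the likelihood over all linkings, as Chertkov *et al.* [5] do approximately. This requires a matrix permanent already for two frames. Another is to fit a function to correlations of the density [6–8], which needs no links. How much does the second remedy lose?

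The performance of particular correlation estimators is a classical subject. Their signal-to-noise ratio saturates with concentration [9], and higher correlations can reveal irreversibility [10, 11]. Such calculations do not bound what other estimators can do.

Bounds for arbitrary procedures have mainly been studied for two frames, as the broken sample problem [12, 13]. Jiao, Wu and Xu [14] found its detection thresholds. Closest to our work, Harchaoui, Liu and Pal [15] expanded conditional expectations given two empirical marginals to second order, for a fixed law with a spectral gap. That gap closes in a large box. Recent papers treat density estimation from broken samples [16], transport maps [17], the entropy of the linking [18] and multi-view matching in high dimension [19]. We know of no determination of the information in a large unlinked movie of motion with memory.

In this article we find that information to leading order, together with a cost function that extracts it. The answer is governed by one integer, the number $q$ of frames needed to see the parameter. For $q=2$ the limiting constant has the form of Whittle's Gaussian information [20]. The cases $q\ge3$ have no counterpart with two frames, and in them additional particles destroy information.

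As prototypes we use Brownian motion (BM), fractional Brownian motion (FBM), a continuous time random walk (CTRW) with localization error, and diffusion with a switching diffusion constant.

Our scope is limited in two ways. The particles are independent and their motion is mirror symmetric, which excludes interactions, drift and chirality. Also, the number of frames is fixed, and our constants may depend on it.

## Methods

### Unlinked movies

Fix the dimension $d\ge1$ and the number of frames $N\ge2$. A trajectory is $x=(x_1,\dots,x_N)\in\mathbb R^{dN}$. Put $v_i=x_i-x_1$ and $v=(v_2,\dots,v_N)\in\mathbb R^n$, where $n=d(N-1)$. The model is a probability density $p=p_\theta(v)$ with a real parameter $\theta$. Localization errors can be included in $p$.

The starting points $x_1^{(m)}$ form a Poisson process of known density $\lambda$ on the torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$, with $L\ge1$. Each particle receives an independent displacement vector with density $p$. We observe only the unordered set of positions in $\mathbb T$ in each frame. Equivalently, we observe

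$$\rho_i(k)=\sum_m e^{\mathrm ik\cdot x_i^{(m)}},\qquad k\in(2\pi/L)\mathbb Z^d,\quad i=1,\dots,N,$$

and hence the time-dependent ensemble average of every function of position. Let $\mathcal E$ be the σ-field of these data.

We assume that $\sqrt{p_\theta}$ is differentiable in $L^2$, and write a dot for $\partial_\theta$. Put $s=\dot p/p$ and $S=\sum_ms(v^{(m)})$. The score of the movie is $\mathbb E[S\mid\mathcal E]$ [21], so its Fisher information is

$$I=\|S\|_{\mathcal E}^2,\qquad\text{where}\quad \|X\|_{\mathcal E}=\big\|\mathbb E[X\mid\mathcal E]\big\|_2 .$$

This is the information of the exact likelihood, summed over all linkings.

We use two conditions.

**(M) Mirror symmetry.** Each $p_\theta$ is invariant when any one spatial coordinate changes sign in all frames simultaneously.

**(G) Gaussian domination.** There are a centred Gaussian density $\gamma$ with covariance $\Gamma>0$, and constants $c_0,C_0>0$ and $0<\eta<1$, such that $p\ge c_0\gamma$ and the Fourier transform $\varphi(\xi)=\int\dot p(v)e^{\mathrm i\xi\cdot v}dv$ extends to an entire function with

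$$\big|e^{\xi^T\Gamma\xi/2}\varphi(\xi)\big|\le C_0\,e^{\eta\,\bar\xi^T\Gamma\xi/2},\qquad \xi\in\mathbb C^n. \tag{1}$$

Condition (G) holds for every smooth nondegenerate centred Gaussian family: take $\gamma=p$. It also holds for smooth finite mixtures of centred Gaussians if one component of positive weight has covariance $\Gamma$ and all component covariances satisfy $0<V<2\Gamma$. In that case the function in (1) is a finite sum of polynomials times $e^{\xi^T(\Gamma-V)\xi/2}$.

The *displacement law* of a set $U$ of frames is the joint law of the differences $x_i-x_j$, $i,j\in U$. The **order** $q$ of the parameter is the least $|U|$ for which this law has nonzero $\theta$-derivative. We assume $\dot p\ne0$, so that $2\le q\le N$.

### The fitting procedure

Let $\Sigma_j=\{(k_1,\dots,k_j)\in\mathbb R^{dj}:\sum_a k_a=0\}$, with measure $dk=dk_1\cdots dk_{j-1}/(2\pi)^{d(j-1)}$. On $\Sigma_j$ define the tensor

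$$K_j(k)_{i_1\dots i_j}=\mathbb E\exp\Big(\mathrm i\sum_a k_a\cdot v_{i_a}\Big).$$

Under (M) it is real and even. The matrix $F(k)=K_2(k,-k)$ is the intermediate scattering function. It is the Gram matrix of the functions $e^{\mathrm ik\cdot v_i}$, and so is positive definite for $k\neq0$.

The fit function is $K=K_q$. The data and the weights are

$$\bar y(k)=\frac{\rho(k_1)\otimes\cdots\otimes\rho(k_q)}{\lambda L^d},\qquad R(k)=F(k_1)^{-1}\otimes\cdots\otimes F(k_q)^{-1}.$$

Let $\Omega\subset\Sigma_q$ be the open set, of full measure, on which no nonempty proper subset of the $k_a$ sums to zero. A *window* is a compact Jordan measurable set $B\subset\Omega$ that is invariant under permutations and under $k\mapsto-k$. Sums over $k$ always run over the lattice points.

The estimate $\hat\theta$ is a root $\vartheta$ of

$$\sum_{k\in B}\dot K_\vartheta(k)^TR_\vartheta(k)\,[\bar y(k)-K_\vartheta(k)]=0. \tag{2}$$

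This is weighted least squares with the weights evaluated at the fitted value. It uses only the function $K$, which also determines $F$. No sample covariance matrix is inverted. Finally, put

$$\mathcal I_q(B)=\frac1{q!}\int_B\dot K^TR\,\dot K\,dk,\qquad \mathcal I_q=\mathcal I_q(\Omega). \tag{3}$$

## Results

Our main result gives the information throughout the phase space $(\lambda,L)$. Write

$$\Lambda=\frac{L^d\lambda}{(1+\lambda)^{q-1}},\qquad \sigma^2=\frac{\lambda^{q-2}}{L^d}.$$

**Theorem 1.** *Assume (M) and (G), and let the parameter have order $q$.*

*(a) There are $c,C,L_0>0$ such that $c\Lambda\le I\le C\Lambda$ for all $\lambda>0$ and $L\ge L_0$. The upper bound holds for all $L\ge1$, and $C$ depends only on $d$, $N$ and the constants in (G).*

*(b) We have $0<\mathcal I_q<\infty$. As $\lambda\to\infty$ and $L\to\infty$, at any relative rate,*

$$I=L^d\lambda^{2-q}\,(\mathcal I_q+o(1)).$$

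The fit (2) reaches this limit.

**Theorem 2.** *Assume (M), and let $\vartheta\mapsto p_\vartheta$ be twice continuously differentiable in $L^1$. Fix a window with $\mathcal I_q(B)>0$. Let $\lambda,L\to\infty$ with $\sigma\to0$. There is $\delta>0$ such that, with probability tending to one, (2) has a root within $\delta$ of $\theta$. Any such root satisfies*

$$(\hat\theta-\theta)/\sigma\ \Longrightarrow\ \mathcal N\big(0,\,1/\mathcal I_q(B)\big).$$

Windows exhaust $\Omega$. Under the hypotheses of both theorems, the efficiency $\mathcal I_q(B)/\mathcal I_q$ can therefore be made arbitrarily close to one.

Theorem 1 also constrains biased estimators. Suppose its hypotheses hold on an interval, with the same $q$ and the same constants in (G). Let $\pi$ be a smooth prior density with finite Fisher information and compact support in that interval. In the limit of Theorem 2, the van Trees inequality [22] and dominated convergence show that every estimator has Bayes mean square error at least $(1+o(1))\,\sigma^2/\int\mathcal I_q\,\pi$.

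The same scale decides whether two models can be told apart.

**Corollary 3.** *Let $p_0\ne p_1$ be mirror symmetric densities, both at least $c_0\gamma$, and let $p_1-p_0$ satisfy (1) in place of $\dot p$. Let $q$ be the least number of frames on which their displacement laws differ. For $L\ge L_0$ and all $\lambda>0$, the total variation distance between the two laws of the movie satisfies*

$$1-C/\Lambda\le \mathrm{TV}\le C\sqrt\Lambda .$$

The proofs are in the Supplementary Methods. The main difficulty is the upper bound on $I$, and it is obtained without evaluating the likelihood. We first write $\dot p$ as a sum of local pieces, each with cancellation in $q$ different frames. Exchanging positions with $q-1$ nearby particles leaves the movie unchanged and hands one cancellation to each particle. This turns the score into a fluctuation of degree $q$, which produces the power $\lambda^{2-q}$. A second round of exchanges removes, to leading order, every part of that fluctuation other than a $q$-point density correlation.

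We now turn to the prototypes.

**BM and FBM.** A mirror symmetric Gaussian law is determined by the mean square displacements of its coordinates, so any parameter with $\dot p\ne0$ has order two. This includes the Hurst exponent and the prefactor of FBM, with or without Gaussian localization error. The information per volume tends to

$$\mathcal I_2=\frac12\int_{\mathbb R^d}\operatorname{tr}\big[(F^{-1}\dot F)^2\big]\frac{dk}{(2\pi)^d}.$$

For BM with $\theta=\ln D$, and unit step variance per coordinate, Section F gives

$$\mathcal I_2=(N-1)\,\frac{d(d+2)}{16\,(4\pi)^{d/2}}\,\big[2\zeta(1+d/2)-\zeta(2+d/2)\big]. \tag{4}$$

In two dimensions this is about $0.083$ per step and unit area. One tracked particle supplies $1$ per step.

**CTRW.** Consider the walk of [1], with power-law waiting times and Gaussian jumps, started at the first frame and observed with Gaussian localization error. Its tails are too heavy for (G). Section F shows that the two-sided bound and the limit in Theorem 1 still hold for the waiting time exponent, with $q=2$.

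**Switching diffusion and the direction of time.** For mirror symmetric motion with stationary increments, reversing time preserves every two-frame displacement law. Hence the forward and backward models can differ only at order $q\ge3$.

For example, let the diffusion constants of successive steps form a stationary Markov chain on finitely many distinct positive values. Suppose that all transition probabilities are positive, that detailed balance fails, and that $N\ge3$. Finite Gaussian mixtures are identifiable, so the law of two successive steps changes under reversal, and $q=3$. Corollary 3 applies, with $\gamma$ the law of a path that stays in the fastest state.

Let $M=\lambda L^d$ be the mean number of particles. In a large box, the direction of time is detectable with vanishing error when $1\ll M\ll L^{2d}$. When $M\gg L^{2d}$, no method does asymptotically better than guessing.

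**Every order occurs.** Add to BM a Gaussian localization error whose variance in frame $i$ takes one of two distinct values, according to a sign $\epsilon_i$. Give the signs the law $2^{-N}(1+\theta\epsilon_1\cdots\epsilon_q)$, with $|\theta|<1$. Conditions (M) and (G) hold. Any $q-1$ signs are independent and uniform, while the characteristic function of the first $q$ frames depends on $\theta$. The order is therefore $q$.

## Discussion, conclusion and outlook

For the motions covered here, the advantage of model matching over function fitting disappears at high density. The optimal cost function is a weighted fit to the lowest density correlation that depends on the parameter. Theorem 1 also bounds the information in any images produced from the positions by a parameter-independent process, such as pixelation, shot noise or missed detections.

The order of a parameter tells how to design the experiment. For $q=2$, the information per volume stays of the same order once the density is large. For $q\ge3$, it is largest at an intermediate density, and a dense sample should be labelled more sparsely.

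Several questions remain open here. We do not find the leading constant at intermediate density, or how large $\lambda$ must be in practice, and we do not treat $N\to\infty$. Mirror symmetry enters the upper bound through Lemma 5. The obstructions found there correspond to the mean displacement, the signed area and higher signed volumes, so drift and chirality need a different argument.

## Supplementary Methods

Constants $C$ do not depend on $\lambda$ or $L$.

### A. Error estimation and the lower bounds

Let $A:B\to(\mathbb R^N)^{\otimes q}$ be continuous, even, and invariant under simultaneous permutations of wave vectors and tensor indices. Define the real, $\mathcal E$-measurable statistic

$$W_A=L^{-d(q-1)}\sum_{k\in B}A(k)^T\bar y(k).$$

**Lemma 4.** *We have $\mathbb E\,\bar y(k)=K(k)$ and $\mathbb E[S\,\bar y(k)]=\dot K(k)$ on $\Omega$, and $\operatorname{Var}W_A\le C\|A\|_\infty^2/\Lambda$. As $\lambda,L\to\infty$, the variable $(W_A-\mathbb EW_A)/\sigma$ converges, in law and in variance, to a centred normal variable with variance $q!\int_BA^TR^{-1}A\,dk$.*

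*Proof.* For a Poisson process, the joint cumulant of $\rho_{i_1}(k_1),\dots,\rho_{i_j}(k_j)$ is $\lambda L^dK_j(k)_{i_1\dots i_j}$ if $\sum k_a=0$, and is zero otherwise. Including $S$ among the variables replaces $K_j$ by $\dot K_j$, and $\mathbb ES=0$. Expand moments in cumulants. On $\Omega$ only the partition with one block contributes, which proves the first two formulas.

By the formula for cumulants of products [23, Theorem 2.3.2], the $r$th cumulant of $W_A$ is a sum over partitions of the $rq$ factors $\rho$. For a partition with $b$ blocks, form a bipartite graph. Its vertices are the $r$ copies of $\bar y$ and the $b$ blocks, and its edges are the factors. Only connected graphs occur.

The wave vectors on the edges sum to zero at every vertex. They are therefore determined by their values on the $rq-r-b+1$ edges outside a spanning tree. Each of these takes at most $CL^d$ values. Since the entries of $K_j$ are bounded by one, the partition contributes

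$$O\big(\|A\|_\infty^r\,\lambda^{b-r}L^{-d(r-1)}\big).$$

Blocks of size one contribute nothing, so $1\le b\le rq/2$. Taking $r=2$ gives the variance bound. For $\lambda\ge1$, the $r$th cumulant is $O(\sigma^rL^{d(1-r/2)})$, which gives asymptotic normality.

The leading terms of the variance have $b=q$ and are pairings. A pair inside one copy of $\bar y$ is excluded by the definition of $\Omega$ if $q\ge3$, and by connectedness if $q=2$. The remaining $q!$ pairings give equal Riemann sums, each asymptotic to $\sigma^2\int_BA^TR^{-1}A\,dk$. ∎

*Lower bounds in Theorem 1.* By the definition of $q$, the continuous function $\dot K$ is not identically zero. Hence $\mathcal I_q(B)>0$ for some window. Take $A=R\dot K/q!$. Then $\mathbb E[SW_A]\to\mathcal I_q(B)$ as $L\to\infty$, uniformly in $\lambda$. By Cauchy–Schwarz,

$$I\ge\mathbb E[SW_A]^2/\operatorname{Var}W_A.$$

Lemma 4 gives $I\ge c\Lambda$ for $L\ge L_0$. It also gives $\liminf\sigma^2I\ge\mathcal I_q(B)$ as $\lambda,L\to\infty$. Letting $B$ exhaust $\Omega$ yields $\liminf\sigma^2I\ge\mathcal I_q$. ∎

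*Proof of Theorem 2.* Put $A_\vartheta=R_\vartheta\dot K_\vartheta/q!$ and $Z(\vartheta)=W_{A_\vartheta}-\mathbb E_\theta W_{A_\vartheta}$. After normalization, (2) reads

$$Z(\vartheta)=(\vartheta-\theta)\,(\mathcal I_q(B)+o(1)),$$

where the $o(1)$ is deterministic and refers to $L\to\infty$ and $\vartheta\to\theta$. Lemma 4, applied to $\partial_\vartheta A_\vartheta$, gives $\mathbb E|Z'(\vartheta)|\le C\sigma$ near $\theta$. Consequently, for small $t$,

$$\mathbb E\sup_{|\vartheta-\theta|\le t}|Z(\vartheta)-Z(\theta)|\le Ct\sigma .$$

Fix a small $\delta$. Then $Z=O_P(\sigma)$ uniformly on $[\theta-\delta,\theta+\delta]$. By a change of sign, a root exists there with probability tending to one, and every root is within $O_P(\sigma)$ of $\theta$. Hence $\hat\theta-\theta=Z(\theta)/\mathcal I_q(B)+o_P(\sigma)$. By Lemma 4, $Z(\theta)/\sigma$ is asymptotically normal with variance $\mathcal I_q(B)$. ∎

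### B. Splitting the score into local pieces

In this section $k=(k_1,\dots,k_N)$ has one vector per frame. A monomial *involves* frame $i$ if it contains a component of $k_i$. Write $k^\beta$ for a product of $q$ components from $q$ distinct frames, and $\partial^\beta$ for the corresponding derivative in $x$. Let $\mathfrak a$ be the ideal generated by these $k^\beta$. Put $\ell^U=\sum_{i\in U}k_i$ and $\ell=\sum_{i=1}^Nk_i$, and let $(\ell)$ be the ideal generated by the $d$ components of $\ell$.

The following lemma is related to known results on products of linear ideals [24]. We give a direct proof.

**Lemma 5.** *Let $P$ be a mirror invariant polynomial. Suppose that it vanishes on $\{\ell=0,\ k_i=0\text{ for }i\notin U\}$ whenever $|U|<q$. Then $P\in\mathfrak a+(\ell)$.*

*Proof.* Let $\mathcal P_U=\mathbb C[k_i:i\in U]$. For $|U|=r\ge1$, let $\mathfrak b\subset\mathcal P_U$ be spanned by the monomials that involve every frame of $U$. We claim that every mirror invariant element of $\mathfrak b\cap(\ell^U)$ lies in $(\ell^U)\mathfrak b$.

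Make each $\mathcal P_{U'}$ a module over $\mathcal A=\mathbb C[t_1,\dots,t_d]$ by letting $t$ act as $\ell^{U'}$. This module is free if $U'\ne\emptyset$, and $\mathcal P_\emptyset=\mathbb C$ is the trivial module. Take the tensor product, over $i\in U$, of the complexes $\mathbb C[k_i]\to\mathbb C$ given by evaluation at zero. This gives an exact sequence of $\mathcal A$-modules

$$0\to\mathfrak b\to\mathcal P_U\to\bigoplus_{|U'|=r-1}\mathcal P_{U'}\to\cdots\to\bigoplus_{|U'|=1}\mathcal P_{U'}\to\mathbb C\to0,$$

where $U'\subset U$. Dimension shifting through the free terms yields

$$\frac{\mathfrak b\cap(\ell^U)}{(\ell^U)\mathfrak b}\cong\operatorname{Tor}^{\mathcal A}_1(\mathcal P_U/\mathfrak b,\mathbb C)\cong\operatorname{Tor}^{\mathcal A}_r(\mathbb C,\mathbb C)\cong\textstyle\bigwedge^r\mathbb C^d .$$

These isomorphisms commute with the coordinate reflections, as one sees by computing Tor with the Koszul complex. No nonzero element of $\bigwedge^r\mathbb C^d$ is fixed by all the reflections. This proves the claim.

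Now $P(0)=0$. Suppose inductively that every monomial of $P$ involves at least $r$ frames, where $1\le r<q$. For $|U|=r$, set $k_i=0$ outside $U$. The resulting polynomial $P_U$ is invariant and lies in $\mathfrak b\cap(\ell^U)$. By the claim, $P_U=\ell^U\cdot G_U$, where the components of $G_U$ lie in $\mathfrak b$.

Subtract $\sum_U\ell\cdot G_U$ from $P$ and average over the reflections. This changes $P$ by an element of $(\ell)$ and preserves the hypotheses. Every remaining monomial involves at least $r+1$ frames. On reaching $q$ frames we have an element of $\mathfrak a$. ∎

We regard functions of $v$ as translation invariant functions of $x$. For $m\in\mathbb Z^n$, let $Q_m=m+[-4,4]^n$.

**Lemma 6.** *Under the hypotheses of Theorem 1, there are smooth real functions $\psi_\beta(v)$ such that*

$$\dot p=\sum_\beta\partial^\beta\psi_\beta,\qquad \sum_\beta\sum_{m\in\mathbb Z^n}\frac{\|\psi_\beta\|_{C^r(Q_m)}}{\inf_{Q_m}\sqrt p}<\infty\quad\text{for every }r. \tag{5}$$

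*The sums are bounded in terms of $r$, $d$, $N$ and the constants in (G).*

*Proof.* Identify $\xi$ with $(k_2,\dots,k_N)$, and put $k_1=-k_2-\dots-k_N$. Setting $k_i=0$ outside $U$ in $\varphi$ gives the derivative of the characteristic function of the displacement law of $U$. This vanishes for $|U|<q$.

By Lemma 5, each homogeneous part of $\varphi$ lies in the ideal of $\mathbb C[\xi]$ generated by the $k^\beta$. The same is then true of the homogeneous parts $\Phi_j$ of $\Phi=e^{\xi^T\Gamma\xi/2}\varphi$.

Use the norm $|\xi|^2=\bar\xi^T\Gamma\xi$, with open unit ball $\mathbb B$. By (1) and Cauchy's estimate, $\sup_{\mathbb B}|\Phi_j|\le C_0(e\eta/j)^{j/2}$ for $j\ge1$.

We use Cartan's theorem that a finitely generated ideal of holomorphic functions on a ball is closed under locally uniform convergence [25, Chapter VII]. Fix $t<1$. The open mapping theorem gives $\Phi_j=\sum_\beta k^\beta G_{\beta,j}$ with

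$$\sup_{t\mathbb B}|G_{\beta,j}|\le C_t\sup_{\mathbb B}|\Phi_j|,$$

where $C_t$ does not depend on $j$. Replace $G_{\beta,j}$ by its homogeneous part of degree $j-q$. Then

$$|G_{\beta,j}(\xi)|\le Ct^{-j}(e\eta/j)^{j/2}|\xi|^{j-q}.$$

Choose $\eta'$ and $t$ with $\eta/t^2<\eta'<1$. The inequality $(ey/j)^{j/2}\le e^{y/2}$, with $y=\eta'|\xi|^2$, shows that $G_\beta=\sum_jG_{\beta,j}$ is entire and $|G_\beta|\le Ce^{\eta'|\xi|^2/2}$.

Let $\psi_\beta$ be the inverse Fourier transform of $\mathrm i^qe^{-\xi^T\Gamma\xi/2}G_\beta$. Then $\dot p=\sum\partial^\beta\psi_\beta$, and we may take real parts. Shift the contour of integration to $\operatorname{Im}\xi=-\Gamma^{-1}v/(1+\eta')$. This bounds the derivatives of $\psi_\beta$ of order $r$ by

$$C_r(1+|v|)^r\exp\Big(-\frac{v^T\Gamma^{-1}v}{2(1+\eta')}\Big).$$

Since $1+\eta'<2$ and $p\ge c_0\gamma$, the sum in (5) converges. ∎

From here on, the upper bound uses (G) only through (5) and the fact that $p$ is bounded below on compact sets.

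A *box* is a cube of side 4 in $\mathbb R^{dN}$. An *$r$-atom* is obtained from a smooth function supported in a box by differentiating once in each of $r$ distinct frames. Its integral over any one of these frames is zero.

Choose a smooth probability density $\omega_0$ supported in $[-1,1]^d$. Choose also a smooth partition of unity $\sum_m\omega(v-m)=1$, with $\omega$ supported in $[-1,1]^n$. The functions

$$f_\alpha=\partial^\beta\big[\psi_\beta(v)\,\omega_0(x_1)\,\omega(v-m)\big],\qquad\alpha=(\beta,m),$$

are $q$-atoms, in boxes $\mathcal Q_\alpha$ on which $v\in Q_m$. Integrating over $x_1$ at fixed $v$, we get from (5)

$$\sum_\alpha\int f_\alpha\,dx_1=\dot p,\qquad\sum_\alpha\frac{\|f_\alpha\|_{C^r}}{\inf_{\mathcal Q_\alpha}\sqrt p}<\infty\quad\text{for every }r. \tag{6}$$

### C. Exchanging positions between particles

Write a trajectory as $(z,v)$, with $z=x_1$. The trajectories form a Poisson process on $\mathbb T\times\mathbb R^n$ with intensity $\lambda\nu$, where $\nu=dz\,p(v)\,dv$.

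We use two facts about its multiple Wiener–Itô integrals $J_j$ [26, Chapters 12 and 18]. For $g\in L^2(\nu^j)$ and a bounded functional $\Psi$,

$$\|J_j(g)\|_2^2\le j!\,\lambda^j\|g\|^2_{L^2(\nu^j)},\qquad \mathbb E[\Psi J_j(g)]=\lambda^j\int g\,\Psi_j\,d\nu^j. \tag{7}$$

Here $\Psi_j(x^1,\dots,x^j)$ is the expected $j$-fold difference of $\Psi$ under addition of the trajectories $x^1,\dots,x^j$.

Let $\mathcal H=L^2(p)$. A *$j$-profile* is a continuous function $g:\Sigma_j\to\mathcal H^{\otimes j}$ with

$$\|g\|_*=\sup_k(1+|k|)^{dj}\|g(k)\|<\infty.$$

For such $g$ define

$$g_L=L^{-d(j-1)}\sum_{k\in\Sigma_j}e^{\mathrm i\sum_a k_a\cdot z^a}g(k),\qquad J(g)=\lambda^{-j}J_j(g_L).$$

By (7) and Parseval's identity,

$$\|J(g)\|_2^2\le j!\,\lambda^{-j}L^d\Big[L^{-d(j-1)}\sum_k\|g(k)\|^2\Big]. \tag{8}$$

The bracket is at most $C\|g\|_*^2$ for $L\ge1$, and tends to $\int\|g\|^2dk$ as $L\to\infty$. Since $\Sigma_1=\{0\}$, the score $s$ is a 1-profile, and $S=\lambda J(s)$.

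A *$j$-kernel* is a function $G\in C_c^\infty((\mathbb R^{dN})^j)$. Put

$$\hat G(k)=\frac1{p(v^1)\cdots p(v^j)}\int G\,e^{-\mathrm i\sum_a k_a\cdot z^a}\,dz^1\cdots dz^j .$$

On $\Sigma_j$ this is a profile. If $G$ is supported in a product of boxes $\mathcal Q_a$, integration by parts gives

$$\|\hat G\|_*\le C\|G\|_{C^{dj}}\prod_a\big(\inf\nolimits_{\mathcal Q_a}p\big)^{-1/2}. \tag{9}$$

By Poisson summation, $\hat G_L\,\nu^j$ is the measure obtained by translating $G\,dx$ by $z$, wrapping it onto the torus, and integrating over $z\in\mathbb T$.

We now record the loss of links algebraically. The idea of encoding exchanges that preserve margins as algebraic relations is familiar from contingency tables [27].

A *finite movie* is an $N$-tuple of finite multisets in $\mathbb R^d$. Superposition makes the finite signed measures on finite movies a commutative algebra, whose unit is the point mass at the empty movie. Let $\tau_x$ be the point mass at the movie of the single trajectory $x$. Then $\tau_x\tau_{x'}$ is unchanged when $x$ and $x'$ exchange their positions in any frame. For a $j$-kernel put

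$$[G]=\int G(x^1,\dots,x^j)\,(\tau_{x^1}-1)\cdots(\tau_{x^j}-1)\,dx^1\cdots dx^j .$$

We have $[G][G']=[G\otimes G']$, and $[G]$ is unchanged when the arguments of $G$ are permuted.

**Lemma 7.** *If a finite sum $\sum_l[G_l]$ is zero, then $\|\sum_lJ(\hat G_l)\|_{\mathcal E}=0$. The kernels may have different numbers of arguments.*

*Proof.* Let $\Psi$ be a bounded function of the observed movie. For a finite movie $\mathfrak c$, define

$$\Psi^\sharp(\mathfrak c)=\int_{\mathbb T}\mathbb E\,\Psi(\text{observed movie}+\mathfrak c_z)\,dz,$$

where $\mathfrak c_z$ is $\mathfrak c$ translated by $z$ and wrapped onto the torus. By (7),

$$\int\Psi^\sharp\,d[G]=\int\hat G_L\Psi_j\,d\nu^j=\mathbb E[\Psi J(\hat G)].$$

Summing over $l$ shows that $\sum_lJ(\hat G_l)$ is orthogonal to every such $\Psi$. ∎

**Lemma 8.** *Let $f$ be an $r$-atom in a box $\mathcal Q$, with $r\ge2$. Then*

$$[f]=[\kappa_f]+\sum_l[G_l], \tag{10}$$

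*where $\kappa_f$ is a symmetric $r$-kernel and the finitely many $G_l$ have between $r+1$ and $r^2$ arguments. Moreover,*

$$\|\hat\kappa_f\|_*+\sum_l\|\hat G_l\|_*\le C\,\|f\|_{C^{dr^2}}\big/\inf\nolimits_{\mathcal Q}\sqrt p ,$$

*where $C$ depends only on $d$, $N$ and $\inf_{Q_0}p$.*

*Proof.* Let $i_1,\dots,i_r$ be the frames in which $f$ was differentiated, and let $(c_1,\dots,c_N)$ be the centre of $\mathcal Q$. For $a=2,\dots,r$ put

$$h_a(x)=\prod_{i=1}^N\omega_0(x_i-c_{i_a}).$$

This is a probability density supported in the box $\mathcal Q_a$ with centre $(c_{i_a},\dots,c_{i_a})$. On that box $v\in Q_0$. Since $\int f=0$ and $\int h_a=1$,

$$[f]\prod_{a=2}^r(1+[h_a])=\int f(x^1)h_2(x^2)\cdots h_r(x^r)\,\tau_{x^1}\cdots\tau_{x^r}\,dx .$$

Change variables by exchanging frame $i_a$ between $x^1$ and $x^a$, for each $a\ge2$. The product of the $\tau$'s is unchanged. The function $f\otimes h_2\otimes\cdots\otimes h_r$ becomes a kernel $\kappa$. It is still supported in $\mathcal Q\times\mathcal Q_2\times\cdots\times\mathcal Q_r$, because $\mathcal Q$ and $\mathcal Q_a$ agree in frame $i_a$.

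For every $a=1,\dots,r$, the variable $x^a_{i_a}$ occurs in $\kappa$ only as argument $i_a$ of $f$. Thus $\kappa$ integrates to zero in each of its $r$ trajectories, and the right side equals $[\kappa]$.

Put $u=1-\prod_a(1+[h_a])$. We have shown that $[f]=[\kappa]+[f]u$. Iterating gives

$$[f]=[\kappa]+[\kappa](u+\dots+u^{r-1})+[f]u^r .$$

The element $u$ is a signed sum of nonempty products of the $[h_a]$. Expanding therefore gives (10), with $\kappa_f$ the symmetrization of $\kappa$. Before symmetrization, each kernel has one argument in $\mathcal Q$ and all others in the boxes $\mathcal Q_a$. The bound follows from (9). ∎

### D. The upper bounds in Theorem 1

Apply Lemma 8 to the atoms $f_\alpha$. By (6), we have $s=\sum_\alpha\hat f_\alpha(0)$ in $\mathcal H$, and $\hat\kappa=\sum_\alpha\hat\kappa_{f_\alpha}$ converges in $\|\cdot\|_*$. The remainder profiles are also absolutely summable. Lemma 7 and (8) give, for $\lambda\ge1$,

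$$\|S-\lambda J(\hat\kappa)\|_{\mathcal E}\le CL^{d/2}\lambda^{(1-q)/2}. \tag{11}$$

By (8), $\|\lambda J(\hat\kappa)\|_2^2\le CL^d\lambda^{2-q}$. For $\lambda\le1$, use $I\le\mathbb ES^2=\lambda L^d\|s\|^2_{\mathcal H}$, where $\|s\|_{\mathcal H}$ is bounded by (6). This proves the upper bound in part (a).

It remains to find the constant. Let $\mathcal K=L^2(\Sigma_q,dk;\mathcal H^{\otimes q})$. For $k\in\mathbb R^d\setminus\{0\}$, let $E(k)\subset\mathcal H$ be the span of the functions $e_i(k)=e^{\mathrm ik\cdot v_i}$, $i=1,\dots,N$. Let $\Pi$ be the orthogonal projection of $\mathcal K$ that acts at each point as the projection onto $E(k_1)\otimes\cdots\otimes E(k_q)$.

*Step 1: $q!\,\|\Pi\hat\kappa\|_{\mathcal K}^2=\mathcal I_q$.*

Fix $k\in\Sigma_q$ and frames $i_1,\dots,i_q$, not necessarily distinct. Put $g_a(x)=e^{-\mathrm ik_a\cdot x_{i_a}}$. The function

$$\mathfrak c\mapsto\exp\Big(\sum_a t_a\sum_{y\in\mathfrak c_{i_a}}e^{-\mathrm ik_a\cdot y}\Big)$$

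is multiplicative under superposition. Its integral against $[G]$ is

$$\int G\prod_b\big(e^{\sum_at_ag_a(x^b)}-1\big)\,dx,$$

which is $O(|t|^j)$ for a $j$-kernel. Apply this to (10) with $r=q$, and take the coefficient of $t_1\cdots t_q$:

$$\int f\,g_1\cdots g_q\,dx=q!\int\kappa_f\;g_1\otimes\cdots\otimes g_q\,dx .$$

The product $g_1\cdots g_q$ is translation invariant. Summing over the atoms and using (6), we obtain

$$\dot K(k)_{i_1\dots i_q}=q!\,\big\langle\hat\kappa(k),\,e_{i_1}(k_1)\otimes\cdots\otimes e_{i_q}(k_q)\big\rangle .$$

The Gram matrix of the vectors on the right is $R(k)^{-1}$. Hence $\|(\Pi\hat\kappa)(k)\|^2=\dot K^TR\dot K/(q!)^2$. Integration proves the assertion, and shows that $\mathcal I_q<\infty$.

*Step 2: negligible kernels.*

Call $G=f_1\otimes\cdots\otimes f_q$ *negligible* if all factors are 1-kernels and at least one is a 2-atom. Apply Lemma 8, with $r=2$, to that factor. This expresses $[G]=[f_1]\cdots[f_q]$ through kernels with at least $q+1$ arguments. By Lemma 7 and (8), for $\lambda\ge1$,

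$$\|\lambda J(\hat G)\|_{\mathcal E}\le C_G\,L^{d/2}\lambda^{(1-q)/2}. \tag{12}$$

*Step 3: if $g\in\mathcal K$ is orthogonal to $\hat G$ for every negligible $G$, then $\Pi g=g$.*

Translating the factors $f_2,\dots,f_q$ multiplies $\hat G$ by an arbitrary character $\exp(-\mathrm i\sum_{a\ge2}k_a\cdot y_a)$. So the integrable function $k\mapsto\langle\hat G(k),g(k)\rangle$ has zero Fourier transform, and vanishes almost everywhere. By separability, one null set serves for all $G$.

For fixed $k\in\mathbb R^d$, the vectors $\hat f(k)$, with $f$ a 1-kernel, span a dense subspace of $\mathcal H$. It therefore suffices to prove the following: if $k\ne0$ and $h\in\mathcal H$ is orthogonal to $\hat f(k)$ for every 2-atom $f$, then $h\in E(k)$.

The function $w(x)=e^{\mathrm ik\cdot x_1}h(v)$ is locally integrable. By orthogonality, all its distributional second derivatives in two different frames vanish. So $\nabla_{x_i}w$ depends only on $x_i$. Translating all frames by $y$ multiplies $w$ by $e^{\mathrm ik\cdot y}$. Hence $\nabla_{x_i}w=b_ie^{\mathrm ik\cdot x_i}$ for constant vectors $b_i$, and

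$$\mathrm ik\,w=\sum_i\nabla_{x_i}w=\sum_ib_ie^{\mathrm ik\cdot x_i}.$$

Taking the scalar product with $k$ shows that $h\in E(k)$.

*Step 4: conclusion.*

By Step 3, the distance in $\mathcal K$ from $\hat\kappa$ to the span of the negligible profiles is at most $\|\Pi\hat\kappa\|_{\mathcal K}$. Given $\varepsilon>0$, Step 1 thus provides a finite linear combination $g$ of negligible profiles with

$$q!\,\|\hat\kappa-g\|^2_{\mathcal K}\le\mathcal I_q+\varepsilon.$$

This $g$ does not depend on $\lambda$ or $L$. By (11) and (12),

$$\sigma\sqrt I\le\sigma\lambda\,\|J(\hat\kappa-g)\|_2+C_\varepsilon\lambda^{-1/2}.$$

By (8), the square of the first term is at most $q!$ times a Riemann sum that depends only on $L$ and converges to $\|\hat\kappa-g\|_{\mathcal K}^2$. Hence $\limsup\sigma^2I\le\mathcal I_q+\varepsilon$ as $\lambda,L\to\infty$ at any relative rate. Together with Section A, this proves Theorem 1. ∎

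### E. Distinguishing two models

To prove Corollary 3, put $p_\vartheta=(1-\vartheta)p_0+\vartheta p_1$. Along this path the order is $q$, and (M) and (G) hold with fixed constants.

Let $\Psi$ be a function of the movie with $|\Psi|\le1$. Differentiating the Poisson series term by term gives $\partial_\vartheta\mathbb E_\vartheta\Psi=\mathbb E_\vartheta[\Psi S]$. By Section D, this is at most $C\sqrt\Lambda$ in absolute value. Integration over $\vartheta$ proves the upper bound.

For the lower bound, let $A$ be the difference of the two functions $K$, on a window where its square has positive integral. For $L\ge L_0$, Lemma 4 shows that the two means of $W_A$ differ by at least a positive constant, while both variances are at most $C/\Lambda$. By Chebyshev's inequality, the test with threshold at the midpoint has total error at most $C/\Lambda$. ∎

### F. Prototype systems

**BM.** Here $F_{ij}=\phi^{|i-j|}$, with $\phi=e^{-|k|^2/2}$ and $\dot\phi=-|k|^2\phi/2$. The quantity $\frac12\operatorname{tr}[(F^{-1}\dot F)^2]$ is the Fisher information of a stationary Gaussian Markov chain with unit variance. It is therefore $N-1$ times its value for two frames, which is

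$$\frac{\dot\phi^2(1+\phi^2)}{(1-\phi^2)^2}=\frac{|k|^4}4\sum_{j\ge1}(2j-1)e^{-j|k|^2}.$$

Integrating term by term gives (4).

**CTRW.** The waiting time density is $(\theta/\tau^*)(1+\tau/\tau^*)^{-1-\theta}$. Jumps and localization errors are centred isotropic Gaussians of positive variance. Let $\mathbf j$ list the numbers of jumps between successive frames, with total $|\mathbf j|$ and probability $w_{\mathbf j}$. Given $\mathbf j$, the vector $v$ has a centred Gaussian density $\gamma_{V_{\mathbf j}}$, with

$$0<V_0\le V_{\mathbf j}\le C(1+|\mathbf j|)V_0.$$

The waiting time density is bounded. The $\theta$-derivatives of its logarithm and of the log survival probability are bounded on bounded time intervals. Therefore

$$w_{\mathbf j}\le C^{|\mathbf j|+1}/|\mathbf j|!,\qquad|\dot w_{\mathbf j}|\le C(1+|\mathbf j|)\,w_{\mathbf j}.$$

Since $\sum\dot w_{\mathbf j}=0$, the heat equation gives

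$$\dot p=\sum_{a,b=1}^n\partial_a\partial_b\sum_{\mathbf j}\frac{\dot w_{\mathbf j}}2(V_{\mathbf j}-V_0)_{ab}\int_0^1\gamma_{V_0+t(V_{\mathbf j}-V_0)}\,dt ,$$

where the derivatives act on components of $v$. On translation invariant functions, $\nabla_{x_i}=-\sum_{i'\ne i}\nabla_{x_{i'}}$. Every second derivative is thus a combination of derivatives in two distinct frames.

The derivatives of order $r$ of the integrand are at most $C_r(1+|v|)^re^{-v^TV_{\mathbf j}^{-1}v/2}$, while $p\ge w_{\mathbf j}\gamma_{V_{\mathbf j}}$. The term $\mathbf j$ therefore contributes to the sum in (5) at most $\sqrt{w_{\mathbf j}}$ times a polynomial in $|\mathbf j|$. This is summable, so (5) holds with $q=2$.

Finally, let $T$ be the time between the first two frames. After division by the factor due to localization error, $\dot F_{12}(k)$ tends to $\partial_\theta(1+T/\tau^*)^{-\theta}\ne0$ as $|k|\to\infty$. The order is therefore two, and Sections A, C and D apply.
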